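\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Optimal rates for neural networks with independent inputs]{Optimal approximation rates for neural networks with independent inputs over non-compact domains}
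\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neufeld and Schmocker gave the dimension-independent rate $N^{-(1-1/\min(2,p))}$ for single-hidden-layer neural networks in weighted $W^{k,p}$-spaces over $\R^m$, where the weight has a moment of order $\gamma p$. We determine how far this exponent can be raised for Schwartz functions. The supremum of the exponents valid in all dimensions is $1/\min(2,p)$ for general weights, and $\gamma+1/\min(2,p)$ for product weights, i.e.~for independent inputs. For product weights with power tails and $p\geq 2$, every non-zero Schwartz function has distance of exact order $N^{-\frac{m}{m-1}(\gamma+\frac12)}$ from the sums of $N$ ridge functions. For radial power weights we find the exact order for all $p\in[1,\infty)$, with a change of regime at $p=2$. The lower bounds hold for every activation function, and sigmoid, tanh and softplus networks attain the exponents. Finally, for $p>1$ we show that no exponent above $1/2$ is possible with constants polynomial in $m$, and we give a counterexample to a proposition of Neufeld and Schmocker on the curse of dimensionality.
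\end{abstract}

\maketitle

\section{Introduction}
\label{SecIntro}

A neural network with one hidden layer is a finite sum of ridge functions, each of which sees the input through one linear form. Such networks are dense in the continuous functions on a compact set (Cybenko~\cite{cybenko}, Leshno et al.~\cite{leshno}). Versions for non-compact domains are due to Cuchiero et al.~\cite{cst}, van Nuland~\cite{nuland}, and Neufeld and Schmocker~\cite{ns}. The quantitative question is how fast the error decreases with the number $N$ of neurons, and how much of this speed remains when the input dimension $m$ is large.

Over compact domains, random sampling gives the rate $N^{-1/2}$ of Barron~\cite{barron} in $L^2$ and the rate $N^{-(1-1/\min(2,p))}$ of Donahue et al.~\cite{dgds} in $L^p$. Makovoz~\cite{makovoz} and Siegel and Xu~\cite{sx} raised the exponent $1/2$ by terms of order $1/m$. Lower bounds for arbitrary ridge functions on Sobolev balls go back to Maiorov~\cite{maiorov}, see also \cite{geuchen}. A smooth function, however, is approximated on a compact set faster than any power of $N$ (Mhaskar~\cite{mhaskar}).

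Over unbounded domains, \cite[Theorem~3.6]{ns} gives the rate $N^{-(1-1/\min(2,p))}$ in weighted Sobolev spaces, for functions whose Fourier transform is regular and integrable enough. The weight is only required to have a moment of order $\gamma p$. Product weights are singled out in \cite[Lemma~3.9]{ns}, but neither $\gamma$ nor the product structure enters the exponent. Abdeljawad and Dittrich~\cite{ad} obtained the rate $N^{-1/2}$ for $p\geq2$ and radial power weights. The recent whole-space rates of Nguyen et al.~\cite{nguyen} concern networks with two hidden layers.

In this paper, we let the Fourier transform be as regular and integrable as we please, and ask for the best exponent. The answer differs from the sampling rate in two ways. First, for $p<2$ the exponent $1-1/p$ is replaced by $1/p$. Thus the rate improves as $p$ decreases, and at $p=1$, where \cite{ns} gives no decay, the exponent is $1$. Second, moments of a general weight contribute only $\gamma/(m-1)$ to the exponent, whereas moments of a product weight contribute $\gamma$ in every dimension. We prove that neither gain can be enlarged uniformly in $m$, for any activation function and any non-zero integrable target. In fixed dimension our bounds match, except for product weights with $p<2$ and $m\geq3$, where a gap of $\gamma/(m-1)$ in the exponent remains.

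The proofs view a network as a cubature formula along lines through the origin in frequency space. Ridge approximation was related to optimal quadrature by Oskolkov~\cite{oskolkov}, and these lines were used for lower bounds by Eldan and Shamir~\cite{es} and, under a product density, by Venturi et al.~\cite{venturi}. For product weights, we take logarithms of the frequency coordinates. This makes the lines parallel and preserves the product structure. What has to be integrated exactly is then a hyperplane section of a hyperbolic cross, and the size of this section carries no logarithmic factor. We integrate it with an $L^p$-version of the multilevel method of Wasilkowski and Wo\'zniakowski~\cite{ww} and Krieg~\cite{krieg}. For $p<2$, we place the directions on the randomized Frolov lattice of Krieg and Novak~\cite{kn} and Ullrich~\cite{ullrich}. This concentrates the error near two-dimensional planes, and our lower bound shows that no better concentration is possible.

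Furthermore, we study the dependence of the constants on $m$. A rank argument, classical for sums of powers of linear forms (see Reznick~\cite{reznick}), shows that exponents above $1/2$ force superpolynomial constants. It also yields a counterexample to \cite[Proposition~3.10]{ns}. Related lower bounds at fixed accuracy appear in the depth separations of Bortolotto et al.~\cite{bgo} and of Zhu and Ren~\cite{zr}, the latter by a rank argument as well.

\subsection{Outline}

Section~\ref{SecRates} states the lower and upper bounds in fixed dimension. Section~\ref{SecDim} derives the optimal dimension-independent exponents and treats the constants. The proofs are collected in Section~\ref{SecProofs}; they do not use the results of \cite{ns}.

\subsection{Notation}

Throughout, $m\geq2$ and $d\geq1$ are the input and output dimensions, $k\in\N_0$, $p\in[1,\infty)$, and $\gamma\in[0,\infty)$. We denote the conjugate exponent of $p$ by $p^*$ and put
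\begin{equation}
\label{EqR}
t:=\min(2,p),\qquad r:=\frac1t+\frac{\gamma+1-1/t}{m-1},\qquad\text{so that}\qquad (m-1)r=\gamma+1+\frac{m-2}{t}.
\end{equation}
For a vector $u$ of any length with Euclidean norm $\|u\|$, let
\[
\br{u}:=1+\|u\|,\qquad [u]:=\prod_l(1+|u_l|),\qquad |u|:=\sum_l|u_l|.
\]
We split $u\in\R^m$ as $u=(u',u_m)$ with $u'\in\R^{m-1}$. The Schwartz space is $\cS$, the imaginary unit is $\ii$, and $\widehat f(\xi):=\int e^{-\ii\xi^\top u}f(u)\,du$.

A \emph{weight} is a measurable and a.e.~positive function $w$ on $\R^m$. For $f:\R^m\to\R^d$ we set
\[
\|f\|_{k,p,w}:=\Big(\sum_{|\alpha|\leq k}\int_{\R^m}\|\partial_\alpha f(u)\|^p\,w(u)\,du\Big)^{1/p},
\]
with the value $\infty$ if the weak derivatives do not exist. We write $\|f\|_{k,p,\mu}$ if $w(u)du$ is replaced by a measure $\mu$. The letters $c,C$ denote positive constants that are independent of $N$ and may change from line to line. Unless stated otherwise, they may depend on all other data, including $m$ and $f$. The symbol $\asymp$ denotes two-sided bounds with such constants.

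\section{Optimal approximation rates}
\label{SecRates}

We compare neural networks with the larger class in which every neuron has its own activation function.

\begin{definition}
A \emph{ridge sum with $N$ terms} is a function
\begin{equation}
\label{EqRidge}
\R^m\ni u\quad\mapsto\quad\varphi(u)=\sum_{n=1}^N g_n(a_n^\top u)\in\R^d
\end{equation}
with \emph{directions} $a_n\in\R^m\setminus\{0\}$ and continuous \emph{profiles} $g_n:\R\to\R^d$. We denote by $E_N(f)$ the infimum of $\|f-\varphi\|_{k,p,w}$ over all such $\varphi$. For continuous $\rho:\R\to\R$, we denote by $E_N^\rho(f)$ the infimum over all \emph{neural networks} $\varphi(u)=\sum_{n=1}^Ny_n\rho(a_n^\top u-b_n)$ with $y_n\in\R^d$, $a_n\in\R^m$, and $b_n\in\R$.
\end{definition}

No bounds are imposed on the parameters or the profiles, and $E_N(f)\leq E^\rho_N(f)$ for every $\rho$. We distinguish general weights and product weights.

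\begin{assumption}
\label{AssW}
The weight $w$ satisfies one of the following conditions.
\begin{enumerate}
\item[\upshape(G)] $\int_{\br{u}\geq x}w(u)\,du\leq Cx^{-\gamma p}$ for all $x\geq1$.
\item[\upshape(P)] $w(u)=\prod_{l=1}^mw_0(u_l)$, where $\int_{\br{s}\geq x}w_0(s)\,ds\leq Cx^{-\gamma p}$ for all $x\geq1$.
\end{enumerate}
\end{assumption}

\begin{example}
\label{ExW}
The weights below satisfy Assumption~\ref{AssW}. In {\upshape(c)} and {\upshape(d)} we require $\gamma>0$, and the Student $t$-distributions have $\gamma p$ degrees of freedom.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|l|c}
& Weight & Property & Condition\\ \hline
(a) & as in \cite[Theorem~3.6]{ns} & $\int\br{u}^{\gamma p}w(u)\,du<\infty$ & (G)\\ \hline
(b) & product, as in \cite[Lemma~3.9]{ns} & $\int w_0=1$, \ $\int\br{s}^{\gamma p}w_0(s)\,ds<\infty$ & (P)\\ \hline
(c) & multivariate Student density & $w(u)\asymp\br{u}^{-m-\gamma p}$ & (G)\\ \hline
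(d) & product of Student densities & $w(u)\asymp[u]^{-1-\gamma p}$ & (P)\\ \hline
\end{tabular}
\end{center}
\end{example}

\subsection{Lower bounds}

The first result applies to every single non-zero integrable function, hence to every non-zero element of the ridgelet-Barron spaces over $\R^m$ in \cite[Definition~3.5]{ns}. It is proved in Section~\ref{SecProofLower}.

\begin{theorem}
\label{ThmLower}
Let $f\in L^1(\R^m;\R^d)$ be non-zero. Then, the following holds for all $N\in\N$.
\begin{enumerate}
\item If $w(u)\geq c\br{u}^{-m-\gamma p}$, then $E_N(f)\geq cN^{-r}$.
\item If $w(u)\geq c[u]^{-1-\gamma p}$, then $E_N(f)\geq cN^{-r-\gamma}$.
\end{enumerate}
\end{theorem}

\subsection{Upper bounds}

We call $\rho\in C^\infty(\R)$ \emph{regular} if $\rho^{(j)}\in\cS(\R)\setminus\{0\}$ for some $j\in\N_0$. Examples are the sigmoid, tanh and softplus functions of \cite[Example~3.3]{ns}, as well as GELU and SiLU. The next theorem is proved in Sections~\ref{SecLattice}--\ref{SecProofUpper}.

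\begin{theorem}
\label{ThmUpper}
Let $f\in\cS(\R^m;\R^d)$. Then, the following holds for all $N\in\N$.
\begin{enumerate}
\item Under {\upshape(G)}, we have $E_N(f)\leq CN^{-r}$.
\item Under {\upshape(P)}, if $p\geq2$ or $m=2$, we have $E_N(f)\leq CN^{-r-\gamma}$.
\item Under {\upshape(P)}, if $p<2$, we have $E_N(f)\leq CN^{-r-\gamma+\frac{\gamma}{m-1}}\ln(2N)^{\frac{m-2}{p}}$.
\end{enumerate}
For every regular $\rho$ and every $\varepsilon>0$, the same bounds hold for $E_N^\rho(f)$ with an additional factor $N^\varepsilon$.
\end{theorem}

Together, the two theorems give exact orders without logarithmic factors.

\begin{corollary}
\label{CorExact}
Let $\gamma>0$ and let $f\in\cS(\R^m;\R^d)$ be non-zero.
\begin{enumerate}
\item For the product weight in Example~\ref{ExW}~{\upshape(d)} and $p\in[2,\infty)$, we have
\[
E_N(f)\asymp N^{-\frac{m}{m-1}\left(\gamma+\frac12\right)}.
\]
\item For the radial weight in Example~\ref{ExW}~{\upshape(c)} and $p\in[1,\infty)$, we have
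\[
E_N(f)\asymp N^{-\frac1t-\frac{\gamma+1-1/t}{m-1}}.
\]
\end{enumerate}
In both cases, $\ln E^\rho_N(f)/\ln E_N(f)\to1$ as $N\to\infty$ for every regular $\rho$.
\end{corollary}

The two weights have the same one-dimensional marginals. For $p\geq2$, making the inputs independent therefore reduces the error by a factor of exact order $N^{-\gamma}$.

On bounded domains, quasi-uniform directions give the optimal Sobolev rates (see \cite{lmx}). For product weights they can be far from optimal.

\begin{proposition}
\label{PropSep}
Let $w(u)\geq c[u]^{-1-\gamma p}$ and $c_0>0$. Let $f\in L^1(\R^m;\R^d)$ be such that $\widehat f$ does not vanish identically on the last coordinate axis. If $N$ is large and the lines $\R a_n$ of a ridge sum \eqref{EqRidge} form pairwise angles of at least $c_0N^{-1/(m-1)}$, then $\|f-\varphi\|_{k,p,w}\geq cN^{-1-\gamma}$.
\end{proposition}

For instance, let $m=2$, let $f$ be a Gaussian, and let $w$ be as in Example~\ref{ExW}~(d). Then equally spaced directions give at best $N^{-1-\gamma}$, while the optimal order is $N^{-1-2\gamma}$.

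\begin{remark}
These results compare with earlier work as follows.
\begin{enumerate}
\item The exponents in \cite[Theorem~3.6]{ns} and \cite{ad} are at most $1/2$, and all exponents in Theorem~\ref{ThmUpper} are larger. On the other hand, those results admit more target and activation functions. In particular, our upper bounds do not cover the ReLU function, although our lower bounds do.
\item For $\rho=\cos$, a network is an ordinary cubature formula in frequency space (see \cite{avron}), and product weights correspond to dominating mixed smoothness. The theory of such formulas (see \cite{frolov,dtu}) suggests the exponent $\gamma+1/t$. Its lower bounds do not apply to ridge functions, whose spectra fill whole lines, and Corollary~\ref{CorExact}~{\upshape(i)} shows that lines do strictly better than points.
\item The case of general weights with $p\geq2$ is a by-product. For $\gamma=0$, its exponent $\frac12+\frac1{2(m-1)}$ is that of Beck's bound~\cite{beck} for the spherical cap discrepancy.
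\end{enumerate}
The contribution of this section thus lies in the product weights and in the range $p<2$. We do not know the exact order when both occur together and $m\geq3$.
\end{remark}

\section{Dimension-independent rates}
\label{SecDim}

The gap in Theorem~\ref{ThmUpper}~(iii) closes as $m\to\infty$, so the best dimension-independent exponent can be determined in all cases. Given $k,d,p,\gamma,\rho$ and a class of weights, we call $\alpha\geq0$ \emph{attainable} if $E_N^\rho(f)=\mathcal O(N^{-\alpha})$ for every $m\geq2$, every weight on $\R^m$ in the class, and every $f\in\cS(\R^m;\R^d)$. The results of this section are proved in Section~\ref{SecProofDim}.

\begin{theorem}
\label{ThmExp}
For regular $\rho$, the supremum of the attainable exponents equals
\[
\frac{1}{\min(2,p)}\ \text{ for the weights in Example~\ref{ExW}~{\upshape(a)}},\qquad
\gamma+\frac{1}{\min(2,p)}\ \text{ for those in Example~\ref{ExW}~{\upshape(b)}}.
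\]
No continuous activation function attains a larger exponent.
\end{theorem}

The constants in Theorem~\ref{ThmExp} depend on $m$. For $p>1$, this dependence cannot be polynomial, even for a product weight with all moments.

\begin{theorem}
\label{ThmGauss}
Let $p\in(1,\infty)$ and $k=0$, let $w$ be the standard Gaussian density on $\R^m$, and let $f_m(u):=e^{-\|u\|^2/(2m)}$. Then, for all $n,N\in\N$ with $N\leq\frac12(m/n)^n$, we have
\begin{equation}
\label{EqGauss}
E_N(f_m)\geq\tfrac13\big(4p^*\sqrt{mn}\big)^{-n}.
\end{equation}
A bound $E_N(f_m)\leq Cm^CN^{-\alpha}$ with $C$ independent of $m$ and $N$ holds if and only if $\alpha\leq1/2$.
\end{theorem}

We now turn to \cite[Proposition~3.10]{ns}. It involves two constants $0<\zeta_1<\zeta_2$ and the quantity
\[
S(f):=\zeta_1^{-m/2}\sum_{|\beta|\leq\lceil\gamma\rceil+2}\Big(\int_{\R^m}\|\partial_\beta\widehat f(\xi)\|^2\big(1+\|\xi/\zeta_1\|^2\big)^{\frac{4\lceil\gamma\rceil+2k+m+5}{2}}d\xi\Big)^{1/2}.
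\]
For $p>1$ and product weights, it asserts that a number of neurons polynomial in $m$ and $1/\varepsilon$ achieves the error $\varepsilon$, provided that $S(f)=\mathcal O\big(m^s(2/\zeta_2)^m(m+1)^{m/2}\big)$ for some $s\in\N_0$. This hypothesis is too weak.

\begin{proposition}
\label{PropCounter}
Let $p$, $w$ and $f_m$ be as in Theorem~\ref{ThmGauss}, let $k,\gamma,\zeta_1,\zeta_2$ be arbitrary, and put $\widetilde f_m:=m^{2m/9}f_m$. Then $S(\widetilde f_m)=\mathcal O\big((2/\zeta_2)^m(m+1)^{m/2}\big)$. However, for all large $m$, we have $E_N(\widetilde f_m)>1$ whenever $N\leq\frac12\,5^{\lfloor m/5\rfloor}$.
\end{proposition}

\begin{remark}
The failure concerns the normalization. In the proof of \cite[Proposition~3.10]{ns}, the Stirling bound for $\Gamma(\frac{m+1}2)^{1/2}$ is inserted with the exponent $\frac{m+1}{2}$ instead of $\frac{m+1}4$. With the correct exponent, that computation requires $S(f)\leq c^mm^{m/4}$ for a suitable $c$ independent of $m$.
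\end{remark}

\section{Proofs}
\label{SecProofs}

For the lower bounds we may pass to one component of $f$, and for the upper bounds we may treat the components separately. Hence, we assume from now on that $d=1$.

\subsection{Proof of results in Section~\ref{SecRates}}

\subsubsection{Integral representation}

Let $\cD$ be the space of smooth functions $A:\R^m\to\mathbb C$ supported in $[1/2,2]^m$. A subset of $\cD$ is \emph{bounded} if each derivative is bounded uniformly over the subset. All constants below are independent of $u\in\R^m$ and uniform for $A$ in a bounded subset. For $v\in\R^{m-1}$, define
\[
g_v(s):=\int_{1/2}^2A(\tau v,\tau)\,\tau^{m-1}e^{\ii\tau s}\,d\tau,\qquad G^A_u(v):=g_v(v^\top u'+u_m).
\]
As a function of $u$, $G_u^A(v)$ is a ridge function with direction $(v,1)$. As a function of $v$, it is smooth and vanishes outside $V:=[1/4,4]^{m-1}$. For every bounded measurable $\chi$, the substitution $\xi=\tau(v,1)$ gives
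\begin{equation}
\label{EqRepr}
\int_{\R^{m-1}}\chi(v)\,G^A_u(v)\,dv=\int_{\R^m}\chi(\xi'/\xi_m)\,A(\xi)\,e^{\ii\xi^\top u}\,d\xi .
\end{equation}
For $\chi=1$, we denote this integral by $F^A(u)$.

\begin{lemma}
\label{LemG}
We have $\|G^A_u\|_\infty\leq C$ and $\|G_u^A\|_{L^1}\leq C\br{u}^{-1}$. Hence $\|G^A_u\|_{L^s}\leq C\br{u}^{-1/s}$ for $s\in[1,\infty)$.
\end{lemma}
\begin{proof}
Two integrations by parts in $\tau$ give $|G_u^A(v)|\leq C\br{v^\top u'+u_m}^{-2}$. This proves the first bound, and the second one for $\|u\|\leq1$. If $|u_m|\geq8|u'|$, then $|v^\top u'+u_m|\geq|u_m|/2\geq c\|u\|$ on $V$. Otherwise, $|u_l|\geq c\|u\|$ for some $l<m$, and integrating first in $v_l$ gives the bound $C/|u_l|$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{ThmLower} and Proposition~\ref{PropSep}}
\label{SecProofLower}

We first construct functionals that vanish on a given ridge sum, whatever the growth of its profiles.

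\begin{lemma}
\label{LemDual}
Let $\varphi$ be a ridge sum with directions $a_1,\dots,a_N$.
\begin{enumerate}
\item If a homogeneous polynomial $q$ vanishes at $a_1,\dots,a_N$, then $q(\partial)\varphi=0$ as a distribution.
\item Let $f\in L^1(\R^m)$ and $w(u)\geq c\br{u}^{-\nu}$ for some $\nu\geq0$. Let $\Phi\in C_c^\infty(\R^m)$ be real-valued, with support disjoint from the lines $\R a_n$, and put $h(u):=\int\Phi(\xi)e^{\ii\xi^\top u}d\xi$. Then
\[
\Big|\int\widehat f(\xi)\Phi(\xi)\,d\xi\Big|\leq\|f-\varphi\|_{0,p,w}\,\|hw^{-1/p}\|_{L^{p^*}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For smooth $g$ we have $q(\partial)\,g(a^\top u)=q(a)\,g^{(\deg q)}(a^\top u)$. Continuous profiles are locally uniform limits of smooth ones, which proves (i).

For (ii), we may assume $\|f-\varphi\|_{0,p,w}<\infty$. Then $\int|\varphi(u)|\br{u}^{-M}du<\infty$ for large $M$, so $\varphi$ is tempered. The polynomial $q(\xi):=\prod_n\big(\|a_n\|^2\|\xi\|^2-(a_n^\top\xi)^2\big)$ vanishes exactly on the lines $\R a_n$. Thus $\Phi/q\in C_c^\infty$, and $\overline h=q(\partial)h_1$ for some $h_1\in\cS$. By (i), we obtain $\int\varphi\overline h=0$. Therefore $\int\widehat f\Phi=\int f\overline h=\int(f-\varphi)\overline h$, and H\"older's inequality applies.
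\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
We have $[u]\leq\br{u}^m$, and replacing $\gamma$ by $m\gamma$ in \eqref{EqR} turns $r$ into $r+\gamma$. Hence (ii) follows from (i). Statement (i) is invariant under invertible linear changes of variables, so we may assume $\widehat f(1,\dots,1)\neq0$. Fix a real-valued $A\in\cD$ with $I:=|\int\widehat fA|>0$.

Let $\varphi$ be a ridge sum with $N$ terms, and put $R:=N^{1/(m-1)}$ and $\delta:=\eta/R$ with $\eta\in(0,1)$. For each direction $a_n$ with non-zero last coordinate, write $\R a_n=\R(v_n,1)$. The other lines do not meet the support of $A$. Mollify the indicator function of the complement of the balls of radius $2\delta$ around the $v_n$ at scale $\delta$. This gives a smooth $\chi:\R^{m-1}\to[0,1]$ which vanishes near every $v_n$, satisfies $\|\partial_\beta\chi\|_\infty\leq C_\beta\delta^{-|\beta|}$, and equals $1$ outside a set of measure at most $CN\delta^{m-1}=C\eta^{m-1}$. Put $\Phi(\xi):=\chi(\xi'/\xi_m)A(\xi)$. Since $\widehat f$ is bounded, we can fix $\eta$, independently of $N$ and $\varphi$, such that $|\int\widehat f\Phi|\geq I/2$.

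We now estimate the function $h$ of Lemma~\ref{LemDual}~(ii). The derivative $\partial_\beta\Phi$ is a finite sum of terms $(\partial_\alpha\chi)(\xi'/\xi_m)A_{\alpha,\beta}(\xi)$ with $|\alpha|\leq|\beta|$ and fixed $A_{\alpha,\beta}\in\cD$. By Plancherel's theorem, and by \eqref{EqRepr} with Lemma~\ref{LemG}, respectively,
\[
\|u^\beta h\|_{L^2}\leq C_\beta R^{|\beta|},\qquad |u^\beta h(u)|\leq C_\beta R^{|\beta|}\br{u}^{-1}.
\]
Fix an integer $M>(m-1)r$. For $j\in\N_0$, let $U_j:=\{2^j\leq\br{u}<2^{j+1}\}$ and $\omega_j:=\min(1,2^{-j}R)^M$. Then
\[
\|h\|_{L^2(U_j)}\leq C\omega_j,\qquad\|h\|_{L^\infty(U_j)}\leq C2^{-j}\omega_j .
\]
If $p\leq2$, interpolation gives $\|h\|_{L^{p^*}(U_j)}\leq C2^{j(1-2/p)}\omega_j$. If $p\geq2$, H\"older's inequality gives $\|h\|_{L^{p^*}(U_j)}\leq C2^{j(m/2-m/p)}\omega_j$. In both cases the power of $2^j$ is $1+\frac{m-2}{t}-\frac mp$. As $w^{-1/p}\leq C2^{j(\gamma+m/p)}$ on $U_j$, we conclude from \eqref{EqR} that
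\[
\|hw^{-1/p}\|_{L^{p^*}}\leq C\sum_{j\geq0}2^{j(m-1)r}\omega_j\leq CR^{(m-1)r}=CN^r .
\]
Lemma~\ref{LemDual}~(ii) now yields $\|f-\varphi\|_{0,p,w}\geq cN^{-r}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSep}]
Since $f$ is real-valued, $|\widehat f|$ is even. Hence there is a real-valued $\phi_2\in C_c^\infty((0,\infty))$ with $I:=\int\widehat f(0,\tau)\tau^{m-1}\phi_2(\tau)\,d\tau\neq0$. Define $R$ and $v_n$ as above. The angle between $(v,1)$ and $(\widetilde v,1)$ is at most $\|v-\widetilde v\|$, so the points $Rv_n$ have mutual distances at least $c_0$. Consequently, some $z$ with $\|z\|\leq c_0$ has distance at least $c_0/4$ from all of them. Indeed, if $z=0$ is too close to some $Rv_n$, take $z$ at distance $c_0/2$ from that point.

Fix $\phi_1\in C_c^\infty(\R^{m-1})$ with integral $1$ and support in $\{\|v\|\leq c_0/8\}$, and put
\[
\Psi(\xi):=\phi_1(\xi'/\xi_m-z)\,\phi_2(\xi_m),\qquad\Phi(\xi):=N\,\Psi(R\xi',\xi_m).
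\]
The support of $\Phi$ avoids the lines $\R a_n$. Moreover, $\int\widehat f\Phi=\int\widehat f(\xi'/R,\xi_m)\Psi(\xi)\,d\xi\to I$ as $N\to\infty$, uniformly in $z$. Finally, $h(u)=\widehat\Psi(-u'/R,-u_m)$, where $\widehat\Psi$ stays in a bounded subset of $\cS$. Substituting $u'\mapsto Ru'$ and using $[(Ru',u_m)]\leq N[u]$, we get $\|hw^{-1/p}\|_{L^{p^*}}\leq CN^{\gamma+1/p+1/p^*}=CN^{1+\gamma}$. Now apply Lemma~\ref{LemDual}~(ii).
\end{proof}

\subsubsection{Lattice directions}
\label{SecLattice}

A \emph{random rule with $N$ nodes} is a functional $\cQ G=\sum_{n=1}^N\lambda_nG(v_n)$, where $\lambda_n\in\mathbb C$ and $v_n\in\R^{m-1}$ are random and do not depend on $G$. It acts on continuous functions $G$ that vanish outside $V$. For each realization, $u\mapsto\cQ G^A_u$ is a complex-valued ridge sum with $N$ terms. We put
\[
e(u):=\E\big[|F^A(u)-\cQ G_u^A|^p\big]^{1/p}.
\]
The rules below depend on a parameter $R\geq1$, and the constants do not. We call them \emph{stable} if $\E[|\cQ G|^p]\leq C\|G\|_\infty^p$ for every deterministic $G$.

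\begin{proposition}
\label{PropLattice}
Let $p\in[1,2]$ and $M>0$. For $R\geq1$, there are stable random rules with at most $CR^{m-1}$ nodes such that
\[
e(u)\leq CR^{-1-\frac{m-2}{p}}\min\Big(1,\frac{[u']}{R^{m-1}}\Big)^M,\qquad u\in\R^m.
\]
\end{proposition}
\begin{proof}
Write $\Pi(y):=\prod_l|y_l|$. Fix a lattice $\Lambda\subset\R^{m-1}$ with $\Pi(\lambda)\geq1$ for all $\lambda\in\Lambda\setminus\{0\}$, for instance the Minkowski embedding of the ring of integers of a totally real field of degree $m-1$ (see \cite{frolov}). Let $Y$ be a diagonal matrix with independent entries, uniformly distributed on $[1,2]$. Put
\[
L:=RY\Lambda,\qquad L^*:=\{v: v^\top y\in2\pi\Z\text{ for all }y\in L\}.
\]
Given $Y$, let $X$ be uniformly distributed on $\R^{m-1}/L^*$, and define $\cQ G:=\operatorname{covol}(L^*)\sum_{v\in X+L^*}G(v)$. At most $CR^{m-1}$ of these nodes lie in $V$, and $\operatorname{covol}(L^*)\leq CR^{1-m}$. Hence the rule is stable.

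Poisson's summation formula gives
\[
\cQ G_u^A-F^A(u)=\sum_{y\in L\setminus\{0\}}\widehat{G^A_u}(y)\,e^{\ii y^\top X}.
\]
By Jensen's inequality, Parseval's identity in $X$, and $p\leq2$, it follows that
\begin{equation}
\label{EqLat1}
e(u)^p\leq\E\Big[\Big(\sum_{y\in L\setminus\{0\}}|\widehat{G^A_u}(y)|^2\Big)^{p/2}\Big]\leq\E\Big[\sum_{y\in L\setminus\{0\}}|\widehat{G^A_u}(y)|^p\Big].
\end{equation}

We average over $Y$ as in \cite{ullrich}. For $\lambda\neq0$, the vector $RY\lambda$ is uniformly distributed on a box. At each point $y$ of this box, we have $\Pi(y)\geq R^{m-1}$, and the density is at most $2^{m-1}/\Pi(y)$. Conversely, the $\lambda$ whose box contains a given $y$ lie in an axis-parallel box of volume $W:=\Pi(y)/(2R)^{m-1}$. An axis-parallel box of volume less than $1$ contains at most one point of $\Lambda$. So there are at most $W+1\leq2\Pi(y)/R^{m-1}$ such $\lambda$. Since $[y]\geq\Pi(y)$, \eqref{EqLat1} implies
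\begin{equation}
\label{EqLat2}
e(u)^p\leq\frac{2^m}{R^{m-1}}\int_{[y]\geq R^{m-1}}|\widehat{G^A_u}(y)|^p\,dy .
\end{equation}

By Lemma~\ref{LemG}, we have $|\widehat{G_u^A}|\leq C\br{u}^{-1}$. Moreover, integration by parts in $v$ shows for every $M_2>0$ that $|\widehat{G^A_u}(y)|\leq C\int_{1/2}^2\br{y-\tau u'}^{-M_2}d\tau$. As $[y]\leq C[u']\br{y-\tau u'}^{m-1}$, we obtain for every $M_1\geq0$ that
\[
\int[y]^{M_1}|\widehat{G^A_u}(y)|\,dy\leq C[u']^{M_1}.
\]
With $\vartheta:=\min(1,[u']/R^{m-1})$, \eqref{EqLat2} therefore gives $e(u)^p\leq CR^{1-m}\br{u}^{1-p}\vartheta^{M_1}$. Finally, $\br{u}\geq[u']^{1/(m-1)}\geq R\vartheta$, so that $e(u)^p\leq CR^{2-m-p}\vartheta^{M_1-1}$. We choose $M_1:=Mp+1$.
\end{proof}

\subsubsection{Logarithmic coordinates and multilevel sampling}
\label{SecMulti}

We use Rosenthal's inequality in the following form, which follows from \cite[Theorem~6.20]{lt}. If $p\geq2$ and $Z,Z_1,\dots,Z_n$ are i.i.d.~with values in a Hilbert space, then
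\begin{equation}
\label{EqRos}
\E\Big[\Big\|\frac1n\sum_{i=1}^nZ_i-\E[Z]\Big\|^p\Big]^{\frac1p}\leq\frac{C_p}{\sqrt n}\Big(\E[\|Z\|^2]^{\frac12}+n^{-\theta}\,\E[\|Z\|^p]^{\frac1p}\Big),\qquad\theta:=\frac12-\frac1p,
\end{equation}
where $C_p$ depends only on $p$. We also need that
\begin{equation}
\label{EqSum}
\sup_{s\in\N_0}\ \sum_{i\in\N_0^m,\ |i|=s}2^{-\frac12\left(\max_li_l-\frac sm\right)}<\infty .
\end{equation}
Indeed, if $|i|=s$ and $\max_li_l-s/m\leq x$, then each $i_l$ lies within $mx$ of $s/m$, so there are at most $C(1+x)^m$ such $i$. Finally, we put
\[
\ell(u):=[u]^{1/m}\geq1,\qquad\kappa(u):=\ell(u)/\br{u}\in(0,1].
\]

\begin{proposition}
\label{PropMulti}
Let $p\in[2,\infty)$ and $M>0$. For $R\geq1$, there are stable random rules with at most $CR^{m-1}$ nodes such that
\[
e(u)\leq CR^{-\frac m2}\,\kappa(u)^{\frac1p}\min\Big(1,\frac{\ell(u)}{R}\Big)^M,\qquad u\in\R^m .
\]
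\end{proposition}
\begin{proof}
\emph{Step 1: Logarithmic coordinates.} For $G$ vanishing outside $V$, put
\[
H(x):=(2\pi)^{m-1}e^{x_1+\dots+x_{m-1}}G(e^{x_1},\dots,e^{x_{m-1}}).
\]
Since $\ln4<\pi$, we may regard $H$ as a function on the torus $[-\pi,\pi)^{m-1}$. We equip the torus with its uniform probability measure and write $\|\cdot\|_s$ for the $L^s$-norms. Then $\int H=\int G(v)\,dv$. We label the characters $e_n(x):=e^{\ii x^\top n'}$ by the elements of
\[
\mathcal Z:=\{n\in\Z^m: n_1+\dots+n_m=0\}.
\]
By \eqref{EqRepr}, the function $H_u^A$ associated with $G_u^A$ has the Fourier coefficients
\begin{equation}
\label{EqMellin}
\int H_u^A\,\overline{e_n}=\int_{\R^m}A(\xi)\,e^{\ii\xi^\top u}\prod_{l=1}^m\xi_l^{-\ii n_l}\,d\xi,\qquad n\in\mathcal Z.
\end{equation}
Note that all $m$ coordinates enter \eqref{EqMellin} in the same way.

For $j\in\N_0$, let $\Gamma_j:=\{n\in\mathcal Z:[n]\leq2^{jm}\}$ and $D_j:=2^{j(m-1)}$. Each coordinate of $n\in\mathcal Z$ is determined by the others. Hence, for $i\in\N_0^m$, at most $C2^{|i|-\max_li_l}$ elements of $\mathcal Z$ satisfy $2^{i_l}\leq\br{n_l}<2^{i_l+1}$ for all $l$. By \eqref{EqSum},
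\begin{equation}
\label{EqCount}
\#\Gamma_j\leq C\sum_{s=0}^{jm}2^{s-s/m}\leq CD_j .
\end{equation}
Let $P_j$ be the orthogonal projection onto the span of $\{e_n:n\in\Gamma_j\}$, and define
\[
\|H\|_{(j)}:=\|H\|_2+D_j^{-\theta}\|H\|_p.
\]
These norms decrease with $j$. By interpolation and by \eqref{EqCount}, respectively,
\begin{equation}
\label{EqInterp}
D_j^{-\theta}\|H\|_p\leq\|H\|_2^{2/p}\big(D_j^{-1/2}\|H\|_\infty\big)^{1-2/p},\qquad\|P_jH\|_\infty\leq CD_j^{1/2}\|P_jH\|_2 .
\end{equation}
In particular, $\|H\|_{(j)}\leq C\|H\|_2$ on the range of $P_j$.

\emph{Step 2: The projection error.} Let $\vartheta_j:=\min(1,2^{-j}\ell(u))$ and $\beta_j:=2^{-j/2}\kappa(u)^{1/p}\vartheta_j^M$. We claim that
\begin{equation}
\label{EqProj}
\|H^A_u-P_jH^A_u\|_{(j)}\leq C\beta_j,\qquad j\in\N_0.
\end{equation}
Let $M_1\in\N_0$. We integrate by parts in \eqref{EqMellin}, using $(1-\ii n_l)\xi_l^{-\ii n_l}=\partial_{\xi_l}\xi_l^{1-\ii n_l}$. This shows that multiplying the coefficients \eqref{EqMellin} by $\prod_l(1-\ii n_l)^{M_1}$ amounts to replacing $A$ by
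\[
\widetilde A:=\prod_{l=1}^m\big(-\xi_l(\partial_{\xi_l}+\ii u_l)\big)^{M_1}A .
\]
The functions $[u]^{-M_1}\widetilde A$ form a bounded subset of $\cD$. Hence, Parseval's identity and Lemma~\ref{LemG} give
\[
\|H^A_u-P_jH^A_u\|_2\leq C\big(2^{-jm}[u]\big)^{M_1}\br{u}^{-1/2}.
\]
We use this with the given $M_1$ if $\ell(u)\leq2^j$, and with the exponent $0$ otherwise. Since $\br{u}^{-1/2}\leq2^{-j/2}\kappa(u)^{1/2}\vartheta_j^{-1/2}$, we obtain
\[
\|H^A_u-P_jH^A_u\|_2\leq C2^{-j/2}\kappa(u)^{1/2}\vartheta_j^{M_1-1/2}.
\]
Moreover, Lemma~\ref{LemG}, \eqref{EqInterp} and $D_j\geq2^j$ give
\[
D_j^{-1/2}\|H^A_u-P_jH^A_u\|_\infty\leq C\big(D_j^{-1/2}+\br{u}^{-1/2}\big)\leq C2^{-j/2}\vartheta_j^{-1/2}.
\]
For $M_1\geq p(M+1)$, the last two bounds and \eqref{EqInterp} imply \eqref{EqProj}.

\emph{Step 3: The rule.} We follow the scheme of \cite{krieg,ww}. Let $K\in\N$ be a constant to be chosen. Let $X_{j,i}$, for $j\in\N_0$ and $1\leq i\leq KD_j$, be independent and uniformly distributed on the torus. Define
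\[
\widetilde P_jH:=\sum_{n\in\Gamma_j}\Big(\frac1{KD_j}\sum_{i=1}^{KD_j}H(X_{j,i})\,\overline{e_n(X_{j,i})}\Big)e_n,\qquad T_{-1}:=\mathrm{id},\qquad T_j:=(\mathrm{id}-\widetilde P_j)T_{j-1}.
\]
By induction, $H-T_jH$ lies in the range of $P_j$ and is a linear function of the values of $H$ at the points of levels $0,\dots,j$. Thus, with $J:=\lceil\log_2R\rceil$, the formula
\[
\cQ G:=\int(H-T_{J+1}H)
\]
defines a random rule with at most $2KD_{J+1}\leq CR^{m-1}$ nodes. Its error $\int T_{J+1}H$ is the difference between the integral of $T_JH$ and the mean of $T_JH$ over the points of level $J+1$. Put $\epsilon_j:=\E[\|T_jH\|_{(j)}^p]^{1/p}$ and $\epsilon_{-1}:=\|H\|_{(0)}$. Applying \eqref{EqRos} conditionally on the levels $0,\dots,J$, we get
\begin{equation}
\label{EqLast}
\E\Big[\Big|\int G(v)\,dv-\cQ G\Big|^p\Big]^{1/p}\leq CD_J^{-1/2}\epsilon_J .
\end{equation}

Since $H-T_{j-1}H$ lies in the range of $P_j$, we have
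\[
T_jH=(H-P_jH)+(P_j-\widetilde P_j)T_{j-1}H.
\]
The second term lies in the range of $P_j$, where $\|\cdot\|_{(j)}\leq C\|\cdot\|_2$. To bound its $L^2$-norm, we condition on the levels below $j$ and apply \eqref{EqRos} to the vectors
\[
Z_i:=(T_{j-1}H)(X_{j,i})\big(\overline{e_n(X_{j,i})}\big)_{n\in\Gamma_j},\qquad\|Z_i\|=(\#\Gamma_j)^{1/2}\,|(T_{j-1}H)(X_{j,i})|.
\]
In view of \eqref{EqCount}, this yields
\begin{equation}
\label{EqRec}
\epsilon_j\leq\|H-P_jH\|_{(j)}+C_1K^{-1/2}\epsilon_{j-1},\qquad j\in\N_0,
\end{equation}
where $C_1$ depends only on $m$ and $p$. We fix $K$ with $C_1K^{-1/2}\leq2^{-M-3/2}$.

For any $H$, \eqref{EqInterp} gives $\|H-P_jH\|_{(j)}\leq C\|H\|_\infty$. Hence $\epsilon_J\leq C\|H\|_\infty$ by \eqref{EqRec}, and \eqref{EqLast} shows that the rule is stable. For $H=H_u^A$, Lemma~\ref{LemG} gives $\epsilon_{-1}\leq C\br{u}^{-1/p}\leq C\beta_0$, and so $\epsilon_0\leq C\beta_0$. For $j\geq1$, we have $\beta_{j-1}\leq2^{M+1/2}\beta_j$, and \eqref{EqProj} and \eqref{EqRec} imply
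\[
\epsilon_j/\beta_j\leq C+\tfrac12\,\epsilon_{j-1}/\beta_{j-1}.
\]
Therefore $\epsilon_J\leq C\beta_J$. Inserting this into \eqref{EqLast} proves the proposition.
\end{proof}

\subsubsection{Proof of Theorem~\ref{ThmUpper}}
\label{SecProofUpper}

The following lemma converts the profiles $g_v$ into networks.

\begin{lemma}
\label{LemProfile}
Let $\rho$ be regular and $M>0$. For each $n\in\N$, there are univariate networks $\widetilde g_v$, $v\in\R^{m-1}$, with complex readouts and at most $Cn^2$ neurons, such that
\[
\sup_v\max_{j\leq k}\|g_v^{(j)}-\widetilde g_v^{(j)}\|_\infty\leq Cn^{-M}.
\]
Only the readouts depend on $v$. They are continuous in $v$ and vanish outside $V$.
\end{lemma}
\begin{proof}
Suppose that $\rho^{(j_0)}\in\cS\setminus\{0\}$. The $j_0$-th finite difference $\sigma$ of $\rho$ with step $1$ is a network with $j_0+1$ neurons. It belongs to $\cS\setminus\{0\}$, since it arises from $\rho^{(j_0)}$ by $j_0$ convolutions with the indicator function of a unit interval. As $\sigma$ is real-valued, $\widehat\sigma$ has no zero on some open subinterval of $(0,\infty)$. Hence there are finitely many dilates $\sigma_i$ of $\sigma$ and a smooth partition of unity $(\psi_i)$ on $[1/2,2]$ such that $\widehat{\sigma_i}\neq0$ on the support of $\psi_i$. Then
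\[
g_v(s)=\sum_i\int_\R\phi_{v,i}(b)\,\sigma_i(s-b)\,db,\qquad\phi_{v,i}(b):=\int\frac{\psi_i(\tau)}{\widehat{\sigma_i}(\tau)}A(\tau v,\tau)\,\tau^{m-1}e^{\ii\tau b}\,d\tau .
\]
We define $\widetilde g_v$ by replacing $\int_\R db$ by $\frac1n\sum_{b\in n^{-1}\Z,\,|b|\leq n}$. For $j\leq k$, the functions $b\mapsto\phi_{v,i}(b)\sigma_i^{(j)}(s-b)$ are bounded in $\cS$, uniformly in $v$ and $s$. By Poisson's summation formula, the sum over all $b\in n^{-1}\Z$ has error at most $Cn^{-M}$. The terms with $|b|>n$ contribute at most $Cn^{-M}$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
For $N\in\N_0$, let $\delta_N$ denote the rate asserted in (i), (ii) or (iii), with $N+1$ in place of $N$. We consider measures $\mu$ on $\R^m$ which satisfy, for all $x,x_1,\dots,x_m>0$,
\begin{equation}
\label{EqTail}
\begin{aligned}
\mu\big(\br{u}\geq x\big)&\leq C_\mu x^{-\gamma p}&&\text{in case (i)},\\
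\mu\big(\br{u_l}\geq x_l\text{ for all }l\big)&\leq C_\mu(x_1\cdots x_m)^{-\gamma p}&&\text{in cases (ii) and (iii)}.
\end{aligned}
\end{equation}
Either condition implies $\mu(\R^m)\leq C_\mu$. By Assumption~\ref{AssW}, the measure $w(u)du$ is of this kind.

\emph{Step 1: One frequency box.} We claim that for $A\in\cD$ and $N\in\N_0$, there is a complex-valued ridge sum $\varphi$ with at most $N$ terms such that
\begin{equation}
\label{EqLocal}
\|F^A-\varphi\|_{k,p,\mu}\leq C\,C_\mu^{1/p}\,\delta_N,
\end{equation}
with $C$ independent of $\mu$. For bounded $N$, we take $\varphi=0$. Otherwise, we fix $M>m\gamma$ and take $\varphi(u):=\cQ G_u^A$ for one of the above rules, where $R\asymp N^{1/(m-1)}$ is such that there are at most $N$ nodes. Applying $\partial_\alpha$ to $F^A-\varphi$ replaces $A$ by $(\ii\xi)^\alpha A$ and does not change the rule. By Fubini's theorem, some realization therefore satisfies \eqref{EqLocal}, provided that $\int e^p\,d\mu\leq CC_\mu\delta_N^p$.

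In case (i), we use Proposition~\ref{PropLattice} if $p<2$ and Proposition~\ref{PropMulti} if $p\geq2$. As $[u']\leq\br{u}^{m-1}$ and $\ell(u)\leq\br{u}$, both give $e(u)\leq CR^{-1-(m-2)/t}\min(1,\br{u}/R)^M$. Moreover,
\[
\int\min(1,\br{u}/R)^{Mp}\,d\mu\leq\int_0^1\mu\big(\br{u}\geq Rx^{1/(Mp)}\big)\,dx\leq CC_\mu R^{-\gamma p}.
\]
By \eqref{EqR}, this is the required bound. If $\gamma=0$, then (ii) and (iii) follow from (i), so we assume $\gamma>0$ in these two cases.

In case (ii), we use Proposition~\ref{PropMulti} with the exponent $\max(2,p)$. By Jensen's inequality,
\[
e(u)^p\leq CR^{-mp/2}\kappa(u)^{1/2}\min(1,\ell(u)/R)^{Mp}.
\]
For $i\in\N_0^m$ with $|i|=s$, the cell $\{2^{i_l}\leq\br{u_l}<2^{i_l+1}\text{ for all }l\}$ has measure at most $C_\mu2^{-s\gamma p}$. On this cell, $\ell(u)\leq2^{1+s/m}$ and $\kappa(u)\leq2^{1+s/m-\max_li_l}$. Hence \eqref{EqSum} gives
\[
\int e^p\,d\mu\leq CC_\mu R^{-mp/2}\sum_{s\geq0}2^{-s\gamma p}\min(1,2^{s/m}/R)^{Mp}\leq CC_\mu R^{-m(\gamma+1/2)p}.
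\]
This is the required bound, since $(m-1)(r+\gamma)=m(\gamma+\frac12)$ if $p\geq2$ or $m=2$.

In case (iii), we use Proposition~\ref{PropLattice} and the analogous cells in the variable $u'$. At most $(s+1)^{m-2}$ of them satisfy $|i|=s$, so
\begin{align*}
\int e^p\,d\mu&\leq CC_\mu R^{2-m-p}\sum_{s\geq0}(s+1)^{m-2}2^{-s\gamma p}\min(1,2^s/R^{m-1})^{Mp}\\
&\leq CC_\mu R^{2-m-p-(m-1)\gamma p}\ln(2R)^{m-2}\leq CC_\mu\delta_N^p .
\end{align*}

\emph{Step 2: Networks.} Let $\rho$ be regular, and put $\widetilde G_u(v):=\widetilde g_v(v^\top u'+u_m)$ with $\widetilde g_v$ from Lemma~\ref{LemProfile}, applied with an exponent $M_3$. Then $u\mapsto\cQ\widetilde G_u$ is a network with at most $CR^{m-1}n^2$ neurons. For $|\alpha|\leq k$, the derivative $\partial_\alpha(G_u^A-\widetilde G_u)$ with respect to $u$ is a deterministic function of $v$, bounded by $Cn^{-M_3}$. By stability,
\[
\E\big[\|u\mapsto\cQ(G_u^A-\widetilde G_u)\|_{k,p,\mu}^p\big]\leq CC_\mu n^{-M_3p}.
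\]
We take $n:=\lceil R^\eta\rceil$, first choosing $\eta>0$ small and then $M_3$ large. It follows that \eqref{EqLocal} holds for a network with at most $N$ neurons and complex readouts, with $(N+1)^\varepsilon\delta_N$ in place of $\delta_N$.

\emph{Step 3: Summation over frequency boxes.} Choose $\psi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\Z}\psi(2^{-j}s)=1$ for $s>0$. Let $B$ run through the matrices $\operatorname{diag}(\pm2^{j_1},\dots,\pm2^{j_m})$ with $j\in\Z^m$, and put $\br{B}:=1+\max_l2^{j_l}$. Fourier inversion gives
\begin{equation}
\label{EqDecomp}
f(u)=\sum_B|\det B|\,F^{A_B}(Bu),\qquad A_B(\xi):=(2\pi)^{-m}\widehat f(B\xi)\prod_{l=1}^m\psi(\xi_l).
\end{equation}
Since $\widehat f\in\cS$, the functions $\br{B}^{k+m\gamma+2m}A_B$ form a bounded subset of $\cD$. Moreover, $|\det B|\br{B}^{-2m}\leq2^{-|j|}$. Hence the series \eqref{EqDecomp} converges uniformly, together with its derivatives up to order $k$.

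The image $\mu_B$ of $w(u)du$ under $u\mapsto Bu$ satisfies \eqref{EqTail} with $C_{\mu_B}\leq C\br{B}^{m\gamma p}$. Let $N\geq1$ and
\[
N_B:=\big\lfloor cN2^{-|j|/(2r+2\gamma)}\big\rfloor,
\]
with $c$ so small that $\sum_BN_B\leq N$. Then $\delta_{N_B}\leq C2^{|j|/2}\delta_N$. Let $\varphi_B$ be given by \eqref{EqLocal} for $A_B$, $\mu_B$ and $N_B$. The real part $\varphi$ of $\sum_B|\det B|\,\varphi_B(B\,\cdot)$ is a ridge sum with at most $N$ terms, and
\[
\|f-\varphi\|_{k,p,w}\leq\sum_B|\det B|\br{B}^k\|F^{A_B}-\varphi_B\|_{k,p,\mu_B}\leq C\sum_{j\in\Z^m}2^{-|j|/2}\,\delta_N\leq C\delta_N .
\]
With the networks from Step~2, the same computation gives $E^\rho_N(f)\leq CN^\varepsilon\delta_N$.
\end{proof}

\subsection{Proof of results in Section~\ref{SecDim}}
\label{SecProofDim}

\begin{proof}[Proof of Theorem~\ref{ThmExp}]
By \eqref{EqR}, we have $r\geq r-\frac{\gamma}{m-1}\geq\frac1t$. Hence, by Theorem~\ref{ThmUpper}, all exponents below $1/t$, respectively $\gamma+1/t$, are attainable. Conversely, let $\widetilde\gamma>\gamma$. The weights in Example~\ref{ExW}~(c) and (d) with parameter $\widetilde\gamma$ belong to the classes (a) and (b) with parameter $\gamma$. By Theorem~\ref{ThmLower}, an exponent that is attainable for some $\rho$ is at most
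\[
\frac1t+\frac{\widetilde\gamma+1-1/t}{m-1},\qquad\text{respectively}\qquad\widetilde\gamma+\frac1t+\frac{\widetilde\gamma+1-1/t}{m-1}.
\]
Now let $m\to\infty$ and $\widetilde\gamma\downarrow\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGauss}]
We equip real homogeneous polynomials $q=\sum_\beta c_\beta u^\beta$ with the Hilbert norm given by $\|q\|^2:=\sum_\beta\beta!\,c_\beta^2$. The Hermite polynomials $(-1)^{|\beta|}\partial_\beta w/w$ are orthogonal in $L^2(w)$, have squared norm $\beta!$, and differ from $u^\beta$ by terms of lower degree. Therefore,
\begin{equation}
\label{EqHermite}
\|q(\partial)w/w\|_{L^2(w)}=\|q\|\leq\|q\|_{L^2(w)} .
\end{equation}

Let $\varphi\in L^p(w)$ be a ridge sum with $N\leq\frac12(m/n)^n$ terms. The homogeneous polynomials of degree $n$ form a space of dimension $\binom{m+n-1}{n}\geq(m/n)^n$. Those vanishing at all directions of $\varphi$ thus have an orthonormal basis $q_1,\dots,q_D$ with $D\geq\frac12(m/n)^n$. Put $q:=\sum_iq_i^2$ and $h:=q(\partial)w/w$. Since $p>1$, all products $\varphi\,\partial_\beta w$ are integrable. We apply Lemma~\ref{LemDual}~(i) to the test functions $\chi(\cdot/s)w$, with $\chi\in C_c^\infty$ equal to $1$ near the origin, and let $s\to\infty$. This gives $\int\varphi hw=0$.

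Let $Z$ be a standard Gaussian vector, so that $f_m(u)=\E[e^{\ii Z^\top u/\sqrt m}]$. By \eqref{EqHermite}, we have $\E[q(Z)]\geq D$, and hence
\[
\Big|\int f_mhw\Big|=\E\Big[q\Big(\frac{Z}{\sqrt m}\Big)e^{-\frac{\|Z\|^2}{2m}}\Big]=\Big(\frac m{m+1}\Big)^{\frac m2}\frac{\E[q(Z)]}{(m+1)^n}\geq\frac{e^{-1/2}D}{(2m)^{n}} .
\]

The norm of a homogeneous polynomial of degree $j$ is $\sqrt{j!}$ times the Euclidean norm of its symmetric coefficient tensor. If $T_i$ is the tensor of $q_i$, then the tensor of $q$ is the symmetrization of $\sum_iT_i\otimes T_i$. Symmetrization is an orthogonal projection, so $\|q\|^2\leq(2n)!\,D/(n!)^2\leq4^nD$. Gaussian hypercontractivity (see \cite[Chapter~5]{janson}) states that $\|h\|_{L^s(w)}\leq(s-1)^{j/2}\|h\|_{L^2(w)}$ for $s\geq2$ and polynomials $h$ of degree $j$. With \eqref{EqHermite}, we obtain $\|h\|_{L^{p^*}(w)}\leq(2p^*)^n\sqrt D$. By H\"older's inequality,
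\[
\|f_m-\varphi\|_{0,p,w}\geq\frac{e^{-1/2}\sqrt D}{(4p^*m)^n}\geq(2e)^{-1/2}\big(4p^*\sqrt{mn}\big)^{-n},
\]
which proves \eqref{EqGauss}.

Suppose that $E_N(f_m)\leq Cm^CN^{-\alpha}$ for all $m$ and $N$. Fix $n$, take $N:=\lfloor\frac12(m/n)^n\rfloor$, and let $m\to\infty$. Then \eqref{EqGauss} gives $\alpha n\leq n/2+C$. Since $n$ is arbitrary, $\alpha\leq1/2$. Conversely, let $Z_1,\dots,Z_N$ be independent copies of $Z$. We apply \eqref{EqRos}, with the exponent $\max(2,p)$, to $\frac1N\sum_i\cos(Z_i^\top u/\sqrt m)$ and integrate over $u$. This gives $E_N(f_m)\leq CN^{-1/2}$ with $C$ depending only on $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropCounter}]
In this proof, the constants are independent of $m$. From $\widehat{f_m}(\xi)=(2\pi m)^{m/2}e^{-m\|\xi\|^2/2}$, we obtain for $|\beta|\leq\lceil\gamma\rceil+2$ that
\[
|\partial_\beta\widehat{f_m}(\xi)|^2\leq C^mm^me^{-m\|\xi\|^2/2}.
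\]
The exponent in the definition of $S$ is at most $Cm$, so the polynomial factor in the integrand is at most $C^me^{m\|\xi\|^2/4}$. As $\int e^{-m\|\xi\|^2/4}d\xi=(4\pi/m)^{m/2}$, it follows that $S(f_m)\leq C^mm^{m/4}$. Since $\frac14+\frac29<\frac12$, this proves the bound on $S(\widetilde f_m)$.

For $m\geq5$ and $N\leq\frac12\,5^{\lfloor m/5\rfloor}$, we apply \eqref{EqGauss} with $n:=\lfloor m/5\rfloor$. The norms increase with $k$, and therefore
\[
E_N(\widetilde f_m)\geq\tfrac13\,m^{2m/9}(4p^*m)^{-m/5}.
\]
The right-hand side tends to infinity, because $\frac29>\frac15$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ad} A.~Abdeljawad and T.~Dittrich. Weighted Sobolev approximation rates for neural networks on unbounded domains. arXiv:2411.04108.

\bibitem{avron} H.~Avron, V.~Sindhwani, J.~Yang, and M.~W.~Mahoney. Quasi-Monte Carlo feature maps for shift-invariant kernels. \emph{J. Mach. Learn. Res.}, 17, 2016.

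\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{beck} J.~Beck. Sums of distances between points on a sphere---an application of the theory of irregularities of distribution to discrete geometry. \emph{Mathematika}, 31:33--41, 1984.

\bibitem{bgo} C.~Bortolotto, F.~Ganacim, and R.~I.~Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

\bibitem{cst} C.~Cuchiero, P.~Schmocker, and J.~Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303.

\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{dgds} M.~J.~Donahue, L.~Gurvits, C.~Darken, and E.~Sontag. Rates of convex approximation in non-Hilbert spaces. \emph{Constr. Approx.}, 13:187--220, 1997.

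\bibitem{dtu} D.~D\~ung, V.~Temlyakov, and T.~Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem{es} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, PMLR 49:907--940, 2016.

\bibitem{frolov} K.~K.~Frolov. Upper error bounds for quadrature formulas on function classes. \emph{Dokl. Akad. Nauk SSSR}, 231:818--821, 1976.

\bibitem{geuchen} P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.}, 49:385--403, 2019.

\bibitem{kn} D.~Krieg and E.~Novak. A universal algorithm for multivariate integration. \emph{Found. Comput. Math.}, 17:895--916, 2017.

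\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{leshno} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{lmx} J.~Li, T.~Mao, and J.~Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.

\bibitem{maiorov} V.~E.~Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99:68--94, 1999.

\bibitem{makovoz} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85:98--109, 1996.

\bibitem{mhaskar} H.~N.~Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.

\bibitem{ns} A.~Neufeld and P.~Schmocker. Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759. Statements and numbering refer to the arXiv version.

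\bibitem{nguyen} H.~D.~Nguyen, J.~Westerhout, T.~Nguyen, and X.~Guo. Whole-space approximation and regression with ReLU networks. arXiv:2612.13351.

\bibitem{nuland} T.~D.~H.~van Nuland. Noncompact uniform universal approximation. \emph{Neural Networks}, 173:106181, 2024.

\bibitem{oskolkov} K.~I.~Oskolkov. Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proc. Steklov Inst. Math.}, 219:265--280, 1997.

\bibitem{reznick} B.~Reznick. Sums of even powers of real linear forms. \emph{Mem. Amer. Math. Soc.}, 96(463), 1992.

\bibitem{sx} J.~W.~Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24:481--537, 2024.

\bibitem{ullrich} M.~Ullrich. A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM J. Numer. Anal.}, 55:1188--1200, 2017.

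\bibitem{venturi} L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{J. Mach. Learn. Res.}, 23(122):1--56, 2022.

\bibitem{ww} G.~W.~Wasilkowski and H.~Wo\'zniakowski. The power of standard information for multivariate approximation in the randomized setting. \emph{Math. Comp.}, 76:965--988, 2007.

\bibitem{zr} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

\end{thebibliography}

\end{document}
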